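# A Short Proof of the Fundamental Trade-Off in Multi-Bit Watermarking of Stochastic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of hiding one of $m$ messages in a sample from a stochastic process, subject to a distortion budget, a secrecy requirement and a worst-case false-alarm level $\alpha$. He et al. identified the optimal detection error as the least probability mass that an admissible output distribution must place above the level $\alpha/m$. We give a short, self-contained proof of this theorem. The encoder places $m$ equally spaced points on a circle and performs inverse-transform sampling at the point indexed by the message. The decoder accepts only on an initial part of each sampling interval, of length at most $\alpha/m$. Secrecy, the false-alarm bound and the exact error then each follow from the length of an interval. The argument has no case distinctions, covers every $m$, and uses a deterministic decoder with finite side information.

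## 1 Introduction

A generative model can mark its output while sampling it, by correlating the sample with side information shared with a detector. A multi-bit watermark uses this correlation to carry a message, such as the identity of a user. The detector should recover the message and should rarely accuse unmarked data, whatever its origin. The output distribution should stay close to that of the model and reveal nothing about the message.

He et al. [1, Theorem 1] express the best compromise among these requirements in one formula. Its lower bound is elementary, and the difficulty is achievability. One needs $m$ couplings of the data and the side information that have the same marginals and are simultaneously optimal for one decoder.

The constructions in [1] merge sequences into groups and label the groups by a Latin square. They cover a restricted range of $m$, and the deterministic one leaves a residual error. Huang, Tian and Narayanan [2] attain the bound exactly, without distortion, when $m$ is at most the number of sequences. One of their constructions splits the distribution into three parts, decomposes one part greedily, and corrects the marginals afterwards. The other introduces pseudo-tokens. This raises a question: *can all $m$ optimal couplings be written down directly?*

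This paper obtains them as $m$ rotations of one inverse-transform sampler. Rotating a sampler is a known device, from systematic sampling [3] and from steganography and watermarking [4, 5]. Our observation is that a suitably trimmed decoder makes it exactly optimal. Appendix A discusses the earlier work.

The contributions are as follows.

- We prove [1, Theorem 1] in full, including its total variation formula, without grouping, decomposition lemmas, auxiliary tokens or correction of marginals.
- One construction with a deterministic decoder covers every distribution, every false-alarm level and every $m$, including $m$ larger than the number of sequences.
- For $N$ sequences, the side information takes at most $2mN$ values. The reduced key set of [2] has $N!/(N-m)!+1$ elements.

The proof consists of the three construction steps in Section 3.1 and Appendices B and C. The separate asymptotic results of [1] are not treated here.

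## 2 Problem Formulation

### 2.1 Notation

Let $\mathcal X$ be a finite alphabet, $T$ the sequence length, and $N=|\mathcal X|^T$. Since $T$ is fixed, we write $X$, $x$ and $\zeta$ for the $X^T$, $x^T$ and $\zeta^T$ of [1]. Sums over $x$ range over $\mathcal X^T$. We use $[m]=\{1,\dots,m\}$, $[0:m]=\{0,\dots,m\}$, $a\wedge b=\min\{a,b\}$, $(a)_+=\max\{a,0\}$ and $\mathsf D_{\mathsf{TV}}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$.

### 2.2 Multi-Bit Watermark Embedding

Fix an arbitrary generative distribution $Q$ on $\mathcal X^T$, and let the message $M$ be uniform on $[m]$. The encoder chooses a finite side-information alphabet and, for each $j\in[m]$, the joint law $\mathbb P_j$ of $(X,\zeta)$ given $M=j$. As in [1, 2], these choices may depend on $Q$.

**Assumption 1 (Strong Secrecy).** Each of $X$ and $\zeta$ is independent of $M$. Equivalently, $\mathbb P_1,\dots,\mathbb P_m$ have a common $X$-marginal $P$ and a common $\zeta$-marginal $P_\zeta$.

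The distortion constraint is $\mathsf D(P,Q)\le d$, where $d\ge0$ and $\mathsf D$ is a continuous divergence. We use only that $\{P:\mathsf D(P,Q)\le d\}$ is nonempty and compact.

### 2.3 Statistical Detection and Message Decoding

A decoder assigns to each pair $(x,\zeta)$ a distribution $\gamma(\cdot\mid x,\zeta)$ on $[0:m]$, where the output $0$ means "unwatermarked". It is deterministic if all these distributions are point masses. Unwatermarked data is independent of $\zeta$ and may have any law $Q'$. The worst-case false-alarm probability and the error for message $j$ are

$$
\beta_0=\sup_{Q'}\ \mathbb E_{Q'\otimes P_\zeta}\big[1-\gamma(0\mid X,\zeta)\big],
\qquad
\beta_j=\mathbb E_{\mathbb P_j}\big[1-\gamma(j\mid X,\zeta)\big].
$$

Fix $\alpha\in[0,1]$. A scheme is *feasible* if it satisfies Assumption 1, $\mathsf D(P,Q)\le d$ and $\beta_0\le\alpha$. Over all feasible schemes, define

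$$
\bar\beta^*=\inf\ \frac1m\sum_{j\in[m]}\beta_j,
\qquad
\beta^*_{\max}=\inf\ \max_{j\in[m]}\beta_j .
$$

## 3 The Fundamental Trade-Off at Finite Length

Put $\tau=\alpha/m$ and

$$
F(P)=\sum_x\big(P(x)-\tau\big)_+=1-\sum_x\big(P(x)\wedge\tau\big).
$$

**Theorem 1 (Optimal Detection Error; [1, Theorem 1]).** *For all $Q$, $\alpha\in[0,1]$, $d\ge0$ and $m\ge1$,*

$$
\bar\beta^*=\beta^*_{\max}=\min_{P:\ \mathsf D(P,Q)\le d}F(P). \tag{1}
$$

*One scheme with a deterministic decoder attains both optima. If $\mathsf D=\mathsf D_{\mathsf{TV}}$, the common value is*

$$
\big(E-(d\wedge S)\big)_+,
\quad\text{where}\quad
E=\sum_x\big(Q(x)-\tau\big)_+,\quad S=\sum_x\big(\tau-Q(x)\big)_+ . \tag{2}
$$

Thus each sequence contributes at most $\alpha/m$ to the average probability of correct decoding, and distortion helps only by moving mass from above this level to below it.

**Converse (Sketch).** The contribution of $x$ to the average success probability is at most $P(x)$. It is also at most $\alpha/m$, because the false-alarm constraint applies to data that always equals $x$. Appendix B gives the calculation and evaluates the minimum for total variation.

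### 3.1 Achievability for Theorem 1

It suffices to attain $F(P)$ for a given output distribution $P$.

**Theorem 2 (Optimal Embedding and Deterministic Decoding).** *For every distribution $P$ on $\mathcal X^T$, every $\alpha\in[0,1]$ and every $m\ge1$, the construction below satisfies Assumption 1 with $X$-marginal $P$. It has $\beta_0\le\alpha$ and $\beta_j=F(P)$ for all $j\in[m]$.*

**Construction (partitioning → embedding → decoding).**

**Step 1 (Partitioning).** Partition $[0,1)$ into intervals $I_x$ of length $P(x)$, each of the form $[a,b)$. Let $J_x\subseteq I_x$ be the initial subinterval, of the same form, with length $P(x)\wedge\tau$.

**Step 2 (Embedding).** Draw $U$ uniformly from $[0,1)$, independently of $M$, and set

$$
U_j=U+\frac jm \pmod 1,\qquad j\in[m].
$$

To embed message $j$, output the sequence $X$ for which $U_j\in I_X$. The side information is the table $\zeta:\mathcal X^T\to[0:m]$ given by

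$$
\zeta(x)=
\begin{cases}
i,&\text{if }U_i\in J_x\text{ for some }i\in[m],\\
0,&\text{otherwise.}
\end{cases}
$$

The index $i$ is unique, because the points $U_i$ are at least $1/m$ apart and $J_x$ is half-open with length at most $\alpha/m\le1/m$. There are finitely many tables, so the side-information alphabet is finite.

**Step 3 (Decoding).** Given $(x,\zeta)$, output $\zeta(x)$.

Appendix C verifies the claims of Theorem 2. Equal spacing ensures that no two messages compete for the same $J_x$. Trimming $I_x$ to $J_x$ enforces the false-alarm constraint, and the trimmed length is exactly $F(P)$.

**Remark 1 (Size of the Side Information).** As $U$ moves around the circle, the table changes only when one of the $m$ points crosses one of the at most $2N$ endpoints of the intervals $J_x$. Hence $\zeta$ takes at most $2mN$ values. It can therefore be relabelled as a length-$T$ string over any alphabet $\mathcal Z$ with $|\mathcal Z|^T\ge2mN$. For $m\le N$, an alphabet of size $2|\mathcal X|^2$ suffices for every $T$.

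## 4 Numerical Example

Take three sequences $a,b,c$ with $P=Q=(0.6,0.2,0.2)$, and let $d=0$, $m=2$ and $\alpha=0.6$. Then $\tau=0.3$ and $F(P)=0.3$. Step 1 gives

$$
I_a=[0,0.6),\quad J_a=[0,0.3),\quad I_b=J_b=[0.6,0.8),\quad I_c=J_c=[0.8,1).
$$

The table lists the whole scheme, with a dagger marking each decoding failure.

| Range of $U$ | $(\zeta(a),\zeta(b),\zeta(c))$ | $X$ if $M=1$ | $X$ if $M=2$ |
|---|---|---|---|
| $[0,0.1)$ | $(2,0,0)$ | $a^\dagger$ | $a$ |
| $[0.1,0.3)$ | $(2,1,0)$ | $b$ | $a$ |
| $[0.3,0.5)$ | $(0,0,1)$ | $c$ | $a^\dagger$ |
| $[0.5,0.6)$ | $(1,0,0)$ | $a$ | $a^\dagger$ |
| $[0.6,0.8)$ | $(1,2,0)$ | $a$ | $b$ |
| $[0.8,1)$ | $(0,0,2)$ | $a^\dagger$ | $c$ |

Each message fails with probability $0.3$. The false-alarm probabilities at $a,b,c$ are $0.6,0.4,0.4$. In comparison, the deterministic scheme of [1, Theorem 3] must merge $b$ and $c$ into one group and has error $0.4$.

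## A Related Works

**Zero-bit Watermark.** Kuditipudi et al. [6] use inverse-transform sampling with a shared uniform variable to watermark without distortion. For $m=1$, the optimal error $\sum_x(P(x)-\alpha)_+$ appears in [7, 8].

**Multi-bit Watermark.** The framework and the lower bound are due to He et al. [9, 1]. Their randomized achievability theorem [1, Theorem 2] assumes that $m\le N$ and that the value in (1) is at most $1-\alpha$. Its proof also has a gap. The example kernel in [1, Appendix D.1] picks a group independently of $X$, so $\mathbb P_j=P\otimes P_\zeta$ for every $j$. The average success probability is then at most $\alpha/m$. The error calculation there treats the groups sampled separately by the encoder and the decoder as equal. Theorem 2 above shows that the claimed value is nevertheless correct.

The closest work is that of Huang, Tian and Narayanan [2]. They showed that the finite-length scheme of [9] is not optimal and that deterministic decoders attain the bound. They assume $d=0$ and $m\le N$, although the first restriction disappears on applying their result to a minimizer in (1). Representing a key by its decoding table, as in Step 2, follows their paper.

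Their first construction uses a greedy algorithm to write part of $P$ as a nonnegative combination of binary vectors with exactly $m$ ones. It allocates a second part in layers, and uses the remainder to make the key distribution independent of the message. Their second construction uses pseudo-tokens and is described there as conceptually straightforward at the cost of a larger key set. In our construction the marginals are correct from the outset, since $X$ is an ordinary sample from $P$ and $\zeta$ is drawn without reference to the message.

Li et al. [10] study attribution with independently drawn user keys. The quantity $\sum_x P(x)\wedge(1/m)$, which is $1-F(P)$ at $\alpha=1$, appears in their one-shot analysis.

**Rotated Sampling.** Choosing distinct items with prescribed probabilities by a randomly shifted grid is Madow's systematic sampling [3]. Arithmetic sampling [11] applies such a grid to whole sequences from a language model. Selecting the rotation according to a message is the embedding rule of Discop [4], DISC [5] and PURA [12], which apply it token by token. Step 2 applies this rule once to the whole sequence. We are not aware of an earlier use of it, with the trimmed intervals $J_x$, to prove (1).

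## B Proof of Converse for Theorem 1

**Lower bound.** This is the average-error argument of [1] in condensed form. Take any feasible scheme, with a possibly randomized decoder, and put

$$
s_j(x)=\sum_\zeta\mathbb P_j(x,\zeta)\,\gamma(j\mid x,\zeta),
\qquad\text{so that}\qquad
1-\beta_j=\sum_x s_j(x).
$$

Assumption 1 gives $s_j(x)\le P(x)$ and $\mathbb P_j(x,\zeta)\le P_\zeta(\zeta)$. The second inequality, together with the false-alarm constraint for the point mass $Q'=\delta_x$, gives

$$
\sum_{j\in[m]}s_j(x)\le\sum_\zeta P_\zeta(\zeta)\big(1-\gamma(0\mid x,\zeta)\big)\le\alpha .
$$

Hence $\frac1m\sum_j s_j(x)\le P(x)\wedge\tau$. Summing over $x$ yields

$$
\max_{j\in[m]}\beta_j\ \ge\ \frac1m\sum_{j\in[m]}\beta_j\ \ge\ F(P). \tag{3}
$$

Since $\mathsf D(P,Q)\le d$, both optima are at least the right side of (1). ∎

**Evaluation for total variation.** Let $\delta=\min\{d,E,S\}$, so that the value in (2) is $E-\delta$. Suppose $\mathsf D_{\mathsf{TV}}(P,Q)\le d$. Every set $A\subseteq\mathcal X^T$ satisfies $F(P)\ge P(A)-\tau|A|$. Take $A=\emptyset$, $A=\mathcal X^T$ and $A=\{x:Q(x)>\tau\}$ in turn. Using $1-N\tau=E-S$ and $P(A)\ge Q(A)-d$, we get

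$$
F(P)\ge\max\{0,\ E-S,\ E-d\}=E-\delta .
$$

If $\delta=0$, then $P=Q$ gives equality. Otherwise set

$$
P(x)=Q(x)-\frac{\delta}{E}\big(Q(x)-\tau\big)_++\frac{\delta}{S}\big(\tau-Q(x)\big)_+ .
$$

Each $P(x)$ lies between $Q(x)$ and $\tau$. A total mass $\delta$ is removed from the entries above $\tau$ and added to those below it. So $P$ is a distribution with $\mathsf D_{\mathsf{TV}}(P,Q)=\delta\le d$ and $F(P)=E-\delta$. ∎

## C Proof of Achievability for Theorem 1

**Proof of Theorem 2.** Each $U_j$ is uniform on $[0,1)$, and $\zeta(x)=j$ exactly when $U_j\in J_x$.

*Secrecy.* Given $M=j$, we have $X=x$ exactly when $U_j\in I_x$, which has probability $P(x)$. The table $\zeta$ is a function of $U$ alone, so it is independent of $M$.

*False alarm.* For every fixed $x$,

$$
\Pr\big(\zeta(x)\ne0\big)=\sum_{j\in[m]}\Pr(U_j\in J_x)=m\big(P(x)\wedge\tau\big)\le\alpha .
$$

Averaging over $x\sim Q'$, drawn independently of $\zeta$, gives $\beta_0\le\alpha$.

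*Detection error.* Given $M=j$, decoding is correct exactly when $U_j\in J_X$. Since $J_x\subseteq I_x$ for every $x$, this is the event $U_j\in\bigcup_xJ_x$, and the union is disjoint. Therefore

$$
1-\beta_j=\sum_x\big(P(x)\wedge\tau\big)=1-F(P). \qquad ∎
$$

**Completion of Theorem 1.** The continuous function $F$ has a minimizer $P^*$ on the nonempty compact set $\{P:\mathsf D(P,Q)\le d\}$. Theorem 2 applied to $P^*$ gives a feasible scheme with a deterministic decoder and $\beta_j=F(P^*)$ for every $j\in[m]$. Together with (3), this proves (1), and the evaluation in Appendix B gives (2). ∎
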